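# A Short Proof of Threshold Optimality and Policy Gradient Convergence for Heat Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bäuerle and Döttling (2026) showed that a finite-horizon heat storage problem is solved by a policy with two thresholds per period, and that a projected stochastic policy-gradient algorithm finds these thresholds at an explicit rate. We give short, self-contained proofs of both theorems under the original assumptions. The threshold structure follows by reading the marginal value of stored heat as a survival function. Convergence follows from one integral formula for the difference of two policy values and from one observation: the gradient controls how far the marginal value of any threshold policy is from being monotone. No general landscape theorem and no differentiation along sample paths is needed. The proof also gives a Polyak-Łojasiewicz-Kurdyka constant that does not depend on the horizon.

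## 1. Introduction

A household with its own heat production and a storage tank must decide how much heat to trade with a district heating network before it knows its next heat balance. Bäuerle and Döttling (2026), cited below as [BD], model this as a Markov decision process and prove two main theorems. Their Theorem 3.4 says that it is optimal to buy up to a lower threshold and to sell down to an upper one. Their convergence theorem [BD, Section 4] builds on this and bounds the optimality gap of projected stochastic gradient ascent on the thresholds. We reprove both in full.

The convergence theorem is the harder one, because the value functions of a suboptimal threshold policy need not be concave. The proof in [BD] therefore works with the optimal $Q$-functions. It verifies a gradient bound, a one-stage Polyak-Łojasiewicz-Kurdyka (PŁK) inequality and a sequential decomposition inequality. It then invokes a composition theorem of Chen, Hu and Zhao (2026) to obtain a PŁK inequality for the objective.

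We work with the value functions of the current policy and measure their failure to be concave. This failure originates only in kinks at the thresholds. Up to a factor bounded away from zero, the size of each kink is a partial derivative of the objective. The error in the usual concavity argument is therefore bounded by the gradient, and the argument goes through.

*Related literature.* Two-sided threshold policies are classical under proportional costs. See Eppen and Fama (1969) for cash balances, and van de Ven et al. (2013) and Cruise and Zachary (2015, Proposition 3) for energy storage. Our structural proof is a version of the usual backward induction. Recursions for marginal values are also standard, a recent example being Anunrojwong, Kumar and Kumar (2026). Reading a marginal value as a probability is familiar from the newsvendor problem.

Gradient methods for base-stock levels were analyzed by Kunnumkal and Topaloglu (2008) and Huh and Rusmevichientong (2014). Bhandari and Russo (2024) exclude suboptimal stationary points in finite-horizon inventory control, and give conditions for gradient dominance when the policy class is closed under policy improvement. Hu, Yu and Xia (2026) treat finite-horizon tabular problems. The closest work besides [BD] is Chen, Hu and Zhao (2026), whose framework covers inventory and cash-balance models with constants polynomial in the horizon. We refer to their results as numbered in [BD].

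Several of our ingredients are borrowed. The integral formula is the performance difference identity of Kakade and Langford (2002), written out for thresholds. The passage from concavity and quadratic growth to a PŁK inequality is standard; see Karimi, Nutini and Schmidt (2016). The final recursion for the iterates is Lemma 1 of Chen, Hu and Zhao (2026), for which we include a proof. The marginal value recursion, the gradient formula and its estimator, the coupling of state processes, and the strong concavity and quadratic growth estimates all appear in [BD]. We prove each of them here.

*Our contribution.* The proof is simplified in three places.

1. A direct bound on the failure of monotonicity replaces the composition theorem and the verification of its hypotheses. This is the main new idea (Step 3 in the proof of Lemma 4.5).
2. A single integral formula yields the gradient, quadratic growth and the upper bound on the optimality gap. The pathwise differentiability result [BD, Lemma 4.7], with its exceptional sets, is not needed.
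3. A single probabilistic representation yields concavity, absolute continuity, the Lipschitz bound and strong concavity. It replaces the second-derivative calculations in [BD, Appendices A and B].

Apart from elementary analysis and probability, we use only Bellman's principle. As a by-product, the smoothness constant is linear instead of quadratic in the horizon $T$, and the factor $T^{-2}$ disappears from the PŁK constant.

*Outline of the paper.* Section 2 recalls the model and introduces marginal values. Sections 3 and 4 state the structural and the algorithmic results. Section 5 evaluates the constants in the example of [BD]. All proofs are in the appendices.

## 2. The storage problem as a Markov decision process

Write $x^\pm=\max\{\pm x,0\}$ and $[x]_b^c=\min\{c,\max\{b,x\}\}$. The Euclidean norm is $\|\cdot\|$. We call $H$ a *primitive* of $g$ if $H(y')-H(y)=\int_y^{y'}g$ for all $y,y'$ in its domain. Integrals are oriented.

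Let $P>0$ be the capacity, let $T\ge1$, and put $\mathcal T'=\{0,\dots,T-1\}$. The selling, buying and emergency prices satisfy
$$0<p_{\rm out}\le p_{\rm in}<p_{\rm em},$$
and $p_{\rm sum}$ denotes their sum. The heat balances $Z_1,\dots,Z_T$ are independent and integrable, with distribution functions $F_t$.

In state $x\in[0,P]$ at time $t$, the controller chooses a post-state $y\in[0,P]$ and receives
$$r(x,y)=-p_{\rm in}(y-x)^++p_{\rm out}(y-x)^-.$$
The controller then pays $p_{\rm em}(y+Z_{t+1})^-$, and the next state is $[y+Z_{t+1}]_0^P$. The terminal reward is $V_T(x)=p_{\rm out}x$. By Bellman's principle (see Bäuerle and Rieder, 2011), the optimal value functions satisfy
$$
\begin{aligned}
h_t(y)&=\mathbb E\big[V_{t+1}([y+Z_{t+1}]_0^P)-p_{\rm em}(y+Z_{t+1})^-\big],\\
Q_t(x,y)&=r(x,y)+h_t(y),\qquad V_t(x)=\sup_{y\in[0,P]}Q_t(x,y),
\end{aligned}\tag{2.1}
$$
and any policy consisting of measurable maximizers is optimal.

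Let $\Theta\subset\mathbb R^{2T}$ be the set of all $\vartheta=(\vartheta_t)_{t\in\mathcal T'}$ whose blocks $\vartheta_t=(\underline\vartheta_t,\overline\vartheta_t)$ satisfy $0\le\underline\vartheta_t\le\overline\vartheta_t\le P$. The *threshold policy* with parameter $\vartheta$ is
$$\pi_t^\vartheta(x)=[x]_{\underline\vartheta_t}^{\overline\vartheta_t}.$$
Its functions $h_t^\vartheta,Q_t^\vartheta,V_t^\vartheta$ obey (2.1) with the supremum replaced by evaluation at $y=\pi_t^\vartheta(x)$. We treat the final sale as one more threshold decision by setting $\vartheta_T=(0,0)$ and $h_T^\vartheta=0$.

We call $(\underline\vartheta_t,\overline\vartheta_t)$, viewed as an open interval, the *band*, and $0,\underline\vartheta_t,\overline\vartheta_t,P$ the *breakpoints*. For $a\colon\mathbb R\to\mathbb R$ put
$$
(S_t^\vartheta a)(x)=
\begin{cases}
p_{\rm em},&x<0,\\
p_{\rm in},&0<x<\underline\vartheta_t,\\
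a(x),&\underline\vartheta_t<x<\overline\vartheta_t,\\
p_{\rm out},&\overline\vartheta_t<x<P,\\
0,&x>P,
\end{cases}\tag{2.2}
$$
with value $0$ at the breakpoints. Define the *marginal values* backwards in time by
$$
a_T^\vartheta=0,\qquad w_t^\vartheta=S_t^\vartheta a_t^\vartheta,\qquad a_{t-1}^\vartheta(y)=\mathbb E\,w_t^\vartheta(y+Z_t).\tag{2.3}
$$
They take values in $[0,p_{\rm em}]$, and $a_t^\vartheta$ depends only on the blocks after time $t$.

**Lemma 2.1.** *The function $h_t^\vartheta$ is a primitive of $a_t^\vartheta$ on $\mathbb R$, and $V_t^\vartheta$ is a primitive of $w_t^\vartheta$ on $[0,P]$. In particular,*
$$
Q_t^\vartheta(x,y)=h_t^\vartheta(x)+\int_x^y\big(a_t^\vartheta(s)-p\big)\,ds,\tag{2.4}
$$
*where $p=p_{\rm in}$ if $y\ge x$ and $p=p_{\rm out}$ if $y<x$.*

## 3. Optimal policy

Lemma 2.1 and the two theorems of this section are proved in Appendix A.

### 3.1. The general case

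**Assumption 3.1.** The variables $Z_1,\dots,Z_T$ are independent and integrable, and each $Z_t$ has a density $f_t$.

**Theorem 3.2** ([BD, Theorem 3.4]). *Under Assumption 3.1, every $V_t$ is concave and continuously differentiable on $[0,P]$, and $V_t'$ is absolutely continuous with values in $[p_{\rm out},p_{\rm in}]$. For $t\in\mathcal T'$ and $y\in\mathbb R$ put*
$$
a_t(y)=p_{\rm em}F_{t+1}(-y)+\mathbb E\big[V_{t+1}'(y+Z_{t+1})\mathbf 1_{\{0\le y+Z_{t+1}\le P\}}\big].\tag{3.1}
$$
*The equation $a_t=p_{\rm in}$ has a smallest solution $\underline\vartheta_t^\times$, and $a_t=p_{\rm out}$ has a largest solution $\overline\vartheta_t^\times$. The thresholds*
$$\underline\vartheta_t^*=[\underline\vartheta_t^\times]_0^P,\qquad \overline\vartheta_t^*=[\overline\vartheta_t^\times]_0^P$$
*define a point $\vartheta^*\in\Theta$, and $\pi^{\vartheta^*}$ is an optimal policy.*

### 3.2. Bounded densities

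**Theorem 3.3** ([BD, Theorem 3.7]). *If in addition all $f_t\le L_Z$ almost everywhere, then*
$$\operatorname{Lip}(V_t')\le p_{\rm em}\operatorname{Lip}(F_{t+1})\le p_{\rm em}L_Z,\qquad t\in\mathcal T'.$$

## 4. Approximate solution via policy gradients

The proofs for this section are in Appendix B. The initial state $X_0\in[0,P]$ is now random. Throughout we make the following assumption, which is Assumption 4.1 of [BD].

**Assumption 4.1.** There are positive constants $L_\rho,\alpha_0,L_Z,\alpha_Z,\mu_Z$ with the following properties.

(I) $X_0,Z_1,\dots,Z_T$ are independent and integrable.

(II) The law of $X_0$ has a density $f_{X_0}\le L_\rho$ on $(0,P)$, and mass at least $\alpha_0$ at each of $0$ and $P$.

(III) Each $Z_t$ has a density with $f_t\le L_Z$ on $\mathbb R$ and $f_t\ge\mu_Z$ on $[-P,P]$. Both $\mathbb P(Z_t\le-P)$ and $\mathbb P(Z_t\ge P)$ are at least $\alpha_Z$.

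Set
$$\alpha=\min\{\alpha_0,\alpha_Z\},\qquad\Lambda=\max\{L_\rho,L_Z,1\},\qquad\kappa=p_{\rm em}\mu_Z.$$
The objective is $\ell(\vartheta)=\mathbb E\,V_0^\vartheta(X_0)$. By Theorem 3.2 its maximum over $\Theta$ is $\ell^*=\ell(\vartheta^*)$. Derivatives of $\ell$ are taken relative to $\Theta$.

We index coordinates by $j=(t,\pm)$ with $t\in\mathcal T'$. Whenever $j$ and $t$ occur together, $t$ is the time of $j$. Let $(X_t^\vartheta)$ be the state process under $\pi^\vartheta$, driven by the episode $E=(X_0,Z_1,\dots,Z_T)$. For $y\in[0,P]$ put
$$
\begin{aligned}
\vartheta_{t,-}&=\underline\vartheta_t,& p_{t,-}&=p_{\rm in},& I_{t,-}^\vartheta(y)&=\mathbf 1_{\{X_t^\vartheta\le y,\ X_t^\vartheta\ne P\}},\\
\vartheta_{t,+}&=\overline\vartheta_t,& p_{t,+}&=p_{\rm out},& I_{t,+}^\vartheta(y)&=\mathbf 1_{\{X_t^\vartheta\ge y,\ X_t^\vartheta\ne 0\}},
\end{aligned}
$$
and let $\omega_j^\vartheta(y)=\mathbb E\,I_j^\vartheta(y)$.

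**Lemma 4.2** (Difference formula). *For all $\vartheta,\eta\in\Theta$,*
$$
\ell(\eta)-\ell(\vartheta)=\sum_j\int_{\vartheta_j}^{\eta_j}\omega_j^\eta(y)\big(a_t^\vartheta(y)-p_j\big)\,dy.\tag{4.1}
$$
*Consequently $\ell$ is differentiable on $\Theta$, with*
$$
\partial_j\ell(\vartheta)=\omega_j^\vartheta(\vartheta_j)\big(a_t^\vartheta(\vartheta_j)-p_j\big).\tag{4.2}
$$

Removing the expectations from (2.3) and (4.2) gives exactly the estimator of [BD, (4.7)–(4.9)]:
$$
\hat a_T^\vartheta=0,\qquad\hat a_{t-1}^\vartheta(y)=(S_t^\vartheta\hat a_t^\vartheta)(y+Z_t),\qquad G_j(\vartheta,E)=I_j^\vartheta(\vartheta_j)\big(\hat a_t^\vartheta(\vartheta_j)-p_j\big).
$$

**Algorithm 1** (Projected stochastic policy gradient). Fix $\vartheta^{(0)}\in\Theta$, a batch size $N$ and a step size $1/L$. For $k=0,\dots,K-1$, draw fresh independent copies $E^{(k,1)},\dots,E^{(k,N)}$ of $E$ and set
$$
\hat g_k=\frac1N\sum_{i=1}^NG(\vartheta^{(k)},E^{(k,i)}),\qquad\vartheta^{(k+1)}=\operatorname{proj}_\Theta\big(\vartheta^{(k)}+\hat g_k/L\big).
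$$

**Lemma 4.3** (Mean and variance). *For every $\vartheta\in\Theta$,*
$$\mathbb E\,G(\vartheta,E)=\nabla\ell(\vartheta),\qquad\mathbb E\|G(\vartheta,E)-\nabla\ell(\vartheta)\|^2\le\sigma_0^2:=2Tp_{\rm em}^2.$$

**Lemma 4.4** (Smoothness). *The gradient $\nabla\ell$ is Lipschitz on $\Theta$ with constant $L_0:=(6T-2)p_{\rm em}\Lambda$.*

Let $N_\Theta(\vartheta)=\{n:\langle n,\eta-\vartheta\rangle\le0\text{ for all }\eta\in\Theta\}$ be the normal cone.

**Lemma 4.5** (Quadratic growth and PŁK inequality). *Put $\mu_0:=\kappa\alpha^5/2$. For all $\vartheta\in\Theta$ and $n\in N_\Theta(\vartheta)$,*
$$
\frac{\alpha\kappa}2\|\vartheta-\vartheta^*\|^2\le\ell^*-\ell(\vartheta)\le\frac1{2\mu_0}\|\nabla\ell(\vartheta)-n\|^2.\tag{4.3}
$$

These lemmas give the convergence theorem.

**Theorem 4.6.** *Suppose Assumption 4.1 holds, and let $L\ge L_0$, $0<\mu\le\mu_0$ and $\sigma^2\ge\sigma_0^2$. Then the gaps $\Delta_k=\ell^*-\ell(\vartheta^{(k)})$ of Algorithm 1 satisfy*
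$$
\mathbb E\,\Delta_K\le\Big(1-\frac\mu{16L+\mu}\Big)^K\Delta_0+\frac{17\sigma^2}{\mu N}.\tag{4.4}
$$
*In particular, let $\delta>0$, $q\in(0,1)$ and $\Delta_0>0$. Then $\mathbb P(\Delta_K>\delta)\le q$ whenever*
$$
N\ge\frac{34\sigma^2}{\mu\delta q}\qquad\text{and}\qquad K\ge\frac{16L+\mu}\mu\log\frac{2\Delta_0}{\delta q}.\tag{4.5}
$$

**Corollary 4.7.** *The point $\vartheta^*$ is the only maximizer of $\ell$, and $\mathbb E\|\vartheta^{(K)}-\vartheta^*\|^2$ is at most $2/(\alpha\kappa)$ times the right-hand side of (4.4).*

**Remark 4.8.** The convergence theorem of [BD] and its corollary are the special case
$$
L=4p_{\rm sum}\Lambda T^2,\qquad\mu=\frac{\kappa^3\alpha^8}{16eL_Z^2p_{\rm sum}^2T^2},\qquad\sigma^2=2Tp_{\rm sum}^2.
$$
These values are admissible for every $T\ge1$. Indeed, $p_{\rm sum}\ge p_{\rm em}$ and $4T^2-(6T-2)=2(2T-1)(T-1)\ge0$, which gives $L\ge L_0$ and $\sigma^2\ge\sigma_0^2$. Moreover $\kappa\le p_{\rm sum}L_Z$ and $\alpha\le1$, which gives $\mu\le\kappa\alpha^8/(16eT^2)\le\mu_0$.

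## 5. Constants in the numerical example

The Gaussian example in [BD, Section 5] has $T=24$, $p_{\rm em}=3$, $p_{\rm sum}=4.4$ and $\Lambda=1/(0.22\sqrt{2\pi})$. The smoothness constant used there is about $18383$, while $L_0\approx772.5$. The guaranteed step size thus grows from about $5.4\cdot10^{-5}$ to about $1.3\cdot10^{-3}$. This still does not cover the step size $0.01$ of their experiments. The bound (4.4) also remains very conservative in this example, because $\alpha$ is a small Gaussian tail probability.

## Appendix A. Proofs of the results in Sections 2 and 3

**Proof of Lemma 2.1.** Suppose $h_t^\vartheta$ is a primitive of $a_t^\vartheta$, as is the case for $t=T$. The continuous function
$$V_t^\vartheta(x)=r(x,\pi_t^\vartheta(x))+h_t^\vartheta(\pi_t^\vartheta(x))$$
has slope $p_{\rm in}$ below $\underline\vartheta_t$, equals $h_t^\vartheta$ on the band, and has slope $p_{\rm out}$ above $\overline\vartheta_t$. Hence $W(x)=V_t^\vartheta([x]_0^P)-p_{\rm em}x^-$ is a primitive of $w_t^\vartheta$ on $\mathbb R$. By Fubini's theorem, $h_{t-1}^\vartheta=\mathbb E\,W(\cdot+Z_t)$ is a primitive of $a_{t-1}^\vartheta$. Formula (2.4) follows from the definition of $r$. ∎

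**Proof of Theorems 3.2 and 3.3.** We argue backwards in time, the claims about $V_T$ being clear. Suppose the blocks of $\vartheta^*$ after time $t$ have been found, that $V_{t+1}=V_{t+1}^{\vartheta^*}$, and that this function has the properties in Theorem 3.2. Then $h_t=h_t^{\vartheta^*}$ and $Q_t=Q_t^{\vartheta^*}$.

By Lemma 2.1, $w_{t+1}^{\vartheta^*}$ agrees almost everywhere with the function equal to $p_{\rm em}$ on $(-\infty,0)$, to $V_{t+1}'$ on $[0,P)$, and to $0$ on $[P,\infty)$. So $a_t^{\vartheta^*}$ is the function $a_t$ of (3.1).

The function just described is right-continuous and falls monotonically from $p_{\rm em}$ to $0$. It therefore equals $p_{\rm em}\mathbb P(U>\cdot)$ for a random variable $U$ with values in $[0,P]$. Taking $U$ independent of $Z_{t+1}$, we obtain
$$
a_t(y)=p_{\rm em}\mathbb P(U-Z_{t+1}>y)=p_{\rm em}\int_y^\infty\mathbb E f_{t+1}(U-s)\,ds.\tag{A.1}
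$$
Thus $a_t$ is absolutely continuous and non-increasing, with limit $p_{\rm em}$ at $-\infty$ and limit $0$ at $+\infty$. The solutions $\underline\vartheta_t^\times\le\overline\vartheta_t^\times$ therefore exist, and for $0<y<P$,
$$
a_t(y)>p_{\rm in}\iff y<\underline\vartheta_t^*,\qquad a_t(y)<p_{\rm out}\iff y>\overline\vartheta_t^*.\tag{A.2}
$$

By (2.4), for all $x,y\in[0,P]$,
$$
Q_t(x,y)\le h_t(x)+\int_x^P(a_t(s)-p_{\rm in})^+\,ds+\int_0^x(p_{\rm out}-a_t(s))^+\,ds.
$$
By (A.2), equality holds at $y=\pi_t^{\vartheta^*}(x)$. This decision rule is therefore optimal, and $V_t=V_t^{\vartheta^*}$.

Also by (A.2), $w_t^{\vartheta^*}$ agrees almost everywhere on $[0,P]$ with the continuous function $[a_t]_{p_{\rm out}}^{p_{\rm in}}$. Lemma 2.1 gives
$$V_t'=[a_t]_{p_{\rm out}}^{p_{\rm in}}\quad\text{on }[0,P].$$
Clipping preserves monotonicity and absolute continuity, so the induction is complete.

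Finally, (A.1) can be written as $a_t(y)=p_{\rm em}\mathbb E F_{t+1}(U-y)$. Clipping does not increase Lipschitz constants, so Theorem 3.3 follows. ∎

## Appendix B. Proofs of the results in Section 4

We first bound the two factors in (4.1).

**Lemma B.1.** *Let $\vartheta,\eta\in\Theta$, $d=\eta-\vartheta$ and $t\in\mathcal T'$. Then $\alpha\le\omega_j^\vartheta\le1$ on $[0,P]$, and*
$$
|\omega_j^\eta(y')-\omega_j^\vartheta(y)|\le\Lambda\Big(|y'-y|+\sum_{k<t}\|d_k\|_1\Big),\qquad y,y'\in[0,P],\tag{B.1}
$$
$$
|a_t^\eta(y')-a_t^\vartheta(y)|\le p_{\rm em}\Lambda\Big(\big(4(T-t)-2\big)|y'-y|+\sum_{k>t}\|d_k\|_1\Big),\qquad y,y'\in\mathbb R.\tag{B.2}
$$

**Proof.** The event $Z_t\le-P$ forces $X_t^\vartheta=0$, and $Z_t\ge P$ forces $X_t^\vartheta=P$. Together with (II), this shows that every $X_t^\vartheta$ has mass at least $\alpha$ at each endpoint. Hence $\omega_j^\vartheta\ge\alpha$.

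There are no atoms in $(0,P)$, so $\omega_{t,+}^\vartheta=1-\omega_{t,-}^\vartheta$. Writing $Y_t^\vartheta=\pi_t^\vartheta(X_t^\vartheta)$, we have
$$
\omega_{0,-}^\vartheta(y)=\mathbb P(X_0=0)+\int_0^yf_{X_0},\qquad\omega_{t,-}^\vartheta(y)=\mathbb E F_t(y-Y_{t-1}^\vartheta)\quad(t\ge1).
$$
Clipping is $1$-Lipschitz in each of its three arguments, so $|Y_{t-1}^\eta-Y_{t-1}^\vartheta|\le\sum_{k<t}\|d_k\|_1$. The density bounds now give (B.1).

For (B.2), put $s=|y'-y|$ and compare $w_{t+1}^\vartheta(y+Z_{t+1})$ with $w_{t+1}^\eta(y'+Z_{t+1})$. The same line of (2.2) applies to both, unless $Z_{t+1}$ lies in the closed interval between $c-y$ and $c'-y'$ for one of the four pairs $c,c'$ of corresponding breakpoints. This exception has probability at most $\Lambda(4s+\|d_{t+1}\|_1)$, and on it the two values differ by at most $p_{\rm em}$.

Outside the exception, the two values are either equal or are values of $a_{t+1}^\vartheta$ and $a_{t+1}^\eta$ at points a distance $s$ apart. Each backward step therefore adds at most $p_{\rm em}\Lambda(4s+\|d_{t+1}\|_1)$ to the bound. At time $T$ the band is empty and the only breakpoints are $0$ and $P$, so the induction starts at $t=T-1$ with the bound $2p_{\rm em}\Lambda s$. ∎

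**Proof of Lemma 4.2.** The mean of $Q_t^\vartheta(X_t^\eta,\pi_t^\eta(X_t^\eta))$ is the expected reward of $\pi^\eta$ in period $t$ plus $\mathbb E\,V_{t+1}^\vartheta(X_{t+1}^\eta)$. Subtract $\mathbb E\,V_t^\vartheta(X_t^\eta)$ and sum over $t$. The sum telescopes to
$$
\ell(\eta)-\ell(\vartheta)=\sum_{t\in\mathcal T'}\mathbb E\big[Q_t^\vartheta(X_t^\eta,\pi_t^\eta(X_t^\eta))-Q_t^\vartheta(X_t^\eta,\pi_t^\vartheta(X_t^\eta))\big].
$$
By (2.4),
$$
Q_t^\vartheta(x,\pi_t^\eta(x))=h_t^\vartheta(x)+\int_0^{\underline\eta_t}\mathbf 1_{\{x<y\}}\big(a_t^\vartheta(y)-p_{\rm in}\big)dy-\int_{\overline\eta_t}^P\mathbf 1_{\{x>y\}}\big(a_t^\vartheta(y)-p_{\rm out}\big)dy.
$$
Subtract the same identity with $\vartheta$ in place of $\eta$, and put $x=X_t^\eta$. The two indicators agree with $I_{t,-}^\eta(y)$ and $I_{t,+}^\eta(y)$ except possibly at $y=x$. Taking expectations gives (4.1).

By Lemma B.1, the $j$-th integrand in (4.1) differs from the right-hand side of (4.2) by $O(\|\eta-\vartheta\|)$, uniformly on the interval of integration. So (4.2) gives a linear approximation of $\ell$ at $\vartheta$ with error $O(\|\eta-\vartheta\|^2)$. ∎

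**Proof of Lemma 4.3.** The random function $\hat a_t^\vartheta$ depends only on $Z_{t+1},\dots,Z_T$, and $(S_t^\vartheta a)(x)$ is affine in $a(x)$. If $\mathbb E\,\hat a_t^\vartheta=a_t^\vartheta$ pointwise, conditioning on $Z_t$ therefore gives $\mathbb E\,\hat a_{t-1}^\vartheta=a_{t-1}^\vartheta$. By backward induction this holds at all times.

The indicator $I_j^\vartheta(\vartheta_j)$ depends only on $X_0,Z_1,\dots,Z_t$. The two factors of $G_j$ are thus independent, and $\mathbb E\,G_j=\partial_j\ell(\vartheta)$ by (4.2). The variance bound follows from $|G_j|\le p_{\rm em}$. ∎

**Proof of Lemma 4.4.** Let $d=\eta-\vartheta$. The two factors in (4.2) are bounded in absolute value by $1$ and $p_{\rm em}$. Lemma B.1 gives
$$|\partial_j\ell(\eta)-\partial_j\ell(\vartheta)|\le p_{\rm em}\Lambda\big(\|d\|_1+(4T-2)|d_j|\big).$$
Take the Euclidean norm over the $2T$ coordinates and use $\sqrt{2T}\,\|d\|_1\le2T\|d\|$. ∎

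**Proof of Lemma 4.5.** Fix $\vartheta$ and $n$. Write $d=\vartheta^*-\vartheta$ and $\Delta=\ell^*-\ell(\vartheta)$.

*Step 1: quadratic growth.* In (A.1) we have $U-s\in[-P,P]$ whenever $s\in[0,P]$. Hence
$$a_t(y)-a_t(y')\ge\kappa(y'-y),\qquad0\le y\le y'\le P.$$
Formula (4.1), applied to $\ell(\vartheta)-\ell(\vartheta^*)$, reads
$$\Delta=\sum_j\int_{\vartheta_j}^{\vartheta_j^*}\omega_j^\vartheta(y)\big(a_t(y)-p_j\big)\,dy.$$
If $\vartheta_j<\vartheta_j^*$, then $\vartheta_j^*>0$. So $\vartheta_j^*\le\vartheta_j^\times$ and $a_t(\vartheta_j^*)\ge p_j$, and the integrand is at least $\alpha\kappa(\vartheta_j^*-y)$. If $\vartheta_j>\vartheta_j^*$, then $\vartheta_j^*<P$. So $a_t(\vartheta_j^*)\le p_j$, and the integrand is at most $-\alpha\kappa(y-\vartheta_j^*)$. In both cases the oriented integral is at least $\alpha\kappa d_j^2/2$. This proves the left inequality in (4.3).

*Step 2: the constraints.* Put $u_j=a_t^\vartheta(\vartheta_j)-p_j$, and delete the components that point out of $[0,P]$:
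$$
v_j=\begin{cases}0,&\text{if }\vartheta_j=0,\ u_j<0,\ \text{ or }\ \vartheta_j=P,\ u_j>0,\\ u_j,&\text{otherwise.}\end{cases}
$$
For small $\varepsilon>0$ we have $\vartheta_j+\varepsilon v_j=[\vartheta_j+\varepsilon u_j]_0^P$, and these thresholds are still ordered. This is clear if $\underline\vartheta_t<\overline\vartheta_t$. If $\underline\vartheta_t=\overline\vartheta_t$, it holds because $u_{t,+}-u_{t,-}=p_{\rm in}-p_{\rm out}\ge0$ and clipping is monotone.

So $\vartheta+\varepsilon v\in\Theta$, and therefore $\langle n,v\rangle\le0$. By (4.2) and $u_jv_j=v_j^2$,
$$\alpha\|v\|^2\le\langle\nabla\ell(\vartheta),v\rangle\le\langle\nabla\ell(\vartheta)-n,v\rangle.$$
It follows that
$$\alpha\|v\|\le\|\nabla\ell(\vartheta)-n\|.\tag{B.3}$$

*Step 3: the marginal values are almost monotone.* For $t\in\mathcal T'$ let $v_t=(v_{t,-},v_{t,+})$ and define
$$
m_t=\sup_{0\le y\le y'\le P}\big(a_t^\vartheta(y')-a_t^\vartheta(y)\big)\ge0,\qquad b_t=m_t+\|v_t\|.
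$$
Set $b_T=0$. For $y\in[0,P]$ we have
$$
a_t^\vartheta(y)-p_j\le b_t\ \text{ if }y>\vartheta_j,\qquad p_j-a_t^\vartheta(y)\le b_t\ \text{ if }y<\vartheta_j.\tag{B.4}
$$
Indeed, $y>\vartheta_j$ forces $\vartheta_j<P$, so $u_j\le|v_j|$, and $a_t^\vartheta(y)-p_j\le m_t+u_j\le b_t$. The second inequality is symmetric.

Now let $1\le t\le T$, and let $x\le x'$ be real numbers that are not breakpoints. We claim that
$$w_t^\vartheta(x')-w_t^\vartheta(x)\le b_t.\tag{B.5}$$
This is read off from (2.2).

- If neither point is in the band, the difference is at most $0$, because the prices are ordered. This covers $t=T$.
- If both points are in the band, it is at most $m_t$.
- If exactly one point is in the band, it is at most $a_t^\vartheta(x')-p_{\rm in}$ when that point is $x'$, and at most $p_{\rm out}-a_t^\vartheta(x)$ when it is $x$. Then (B.4) applies.

Take $x=y+Z_t$ and $x'=y'+Z_t$ with $0\le y\le y'\le P$. Almost surely neither is a breakpoint. The event $|Z_t|>P$ has probability at least $2\alpha$. On it, both points lie below $0$ or both lie above $P$, so the difference in (B.5) vanishes. Taking expectations gives
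$$m_{t-1}\le(1-2\alpha)\,b_t.$$
For the vector $b=(b_t)_{t\in\mathcal T'}$, the triangle inequality now yields $\|b\|\le(1-2\alpha)\|b\|+\|v\|$. Thus
$$2\alpha\|b\|\le\|v\|.\tag{B.6}$$

*Step 4: conclusion.* Apply (4.1) again, this time to $\ell(\vartheta^*)-\ell(\vartheta)$. By (B.4) and $0\le\omega_j^{\vartheta^*}\le1$, the $j$-th integral is at most $b_t|d_j|$. The Cauchy-Schwarz inequality and Step 1 give
$$\Delta\le\sqrt2\,\|b\|\,\|d\|\le2\|b\|\sqrt{\frac\Delta{\alpha\kappa}}.$$
With (B.6) and (B.3) we conclude that
$$\Delta\le\frac{4\|b\|^2}{\alpha\kappa}\le\frac{\|v\|^2}{\alpha^3\kappa}\le\frac{\|\nabla\ell(\vartheta)-n\|^2}{\alpha^5\kappa}.\qquad∎$$

**Proof of Theorem 4.6 and Corollary 4.7.** Put $d=\vartheta^{(k+1)}-\vartheta^{(k)}$ and $\xi=\hat g_k-\nabla\ell(\vartheta^{(k)})$. The batch is independent of $\vartheta^{(k)}$, so Lemma 4.3 gives $\mathbb E\|\xi\|^2\le\sigma^2/N$.

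By the optimality condition for the projection, $n=\hat g_k-Ld$ lies in $N_\Theta(\vartheta^{(k+1)})$. Testing with $\vartheta^{(k)}\in\Theta$ gives $\langle\hat g_k,d\rangle\ge L\|d\|^2$. Integrate $\nabla\ell$ along the segment between the two iterates. Lemma 4.4 and the inequality $\langle\xi,d\rangle\le\frac L4\|d\|^2+\frac1L\|\xi\|^2$ yield
$$
\Delta_k-\Delta_{k+1}\ge\langle\hat g_k-\xi,d\rangle-\frac L2\|d\|^2\ge\frac L4\|d\|^2-\frac1L\|\xi\|^2.
$$
Next,
$$\nabla\ell(\vartheta^{(k+1)})-n=\nabla\ell(\vartheta^{(k+1)})-\nabla\ell(\vartheta^{(k)})+Ld-\xi$$
has norm at most $2L\|d\|+\|\xi\|$. Lemma 4.5 therefore gives
$$
2\mu\Delta_{k+1}\le8L^2\|d\|^2+2\|\xi\|^2\le32L(\Delta_k-\Delta_{k+1})+34\|\xi\|^2.
$$
Put $\gamma=\mu/(16L+\mu)$. Rearranging and taking expectations, we get
$$\mathbb E\,\Delta_{k+1}\le(1-\gamma)\,\mathbb E\,\Delta_k+\gamma\,\frac{17\sigma^2}{\mu N},$$
and iteration proves (4.4).

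Under (4.5), each term on the right of (4.4) is at most $\delta q/2$, since $1-\gamma\le e^{-\gamma}$. Markov's inequality gives $\mathbb P(\Delta_K>\delta)\le q$. The corollary follows from the left inequality in (4.3). ∎

## References

Anunrojwong, J., A. Kumar and R. Kumar (2026). Trading with the STARS: Algorithm design & spectrum of fundamental limits for trading with storage. arXiv:2610.07285.

[BD] Bäuerle, N. and F. Döttling (2026). Optimality of threshold policies for heat storage optimization and a policy gradient algorithm. arXiv:2610.37853.

Bäuerle, N. and U. Rieder (2011). *Markov Decision Processes with Applications to Finance*. Springer.

Bhandari, J. and D. Russo (2024). Global optimality guarantees for policy gradient methods. *Operations Research* 72. arXiv:1906.01786.

Chen, X., Y. Hu and M. Zhao (2026). Landscape of policy optimization for finite horizon MDPs with general state and action. First version 2024, arXiv:2409.17138.

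Cruise, J. and S. Zachary (2015). The optimal control of storage for arbitrage and buffering, with energy applications. arXiv:1509.05788.

Eppen, G. D. and E. F. Fama (1969). Cash balance and simple dynamic portfolio problems with proportional costs. *International Economic Review* 10, 119–133.

Hu, J., Z. Yu and L. Xia (2026). Policy optimization in finite-horizon Markov decision processes. arXiv:2612.26733.

Huh, W. T. and P. Rusmevichientong (2014). Online sequential optimization with biased gradients: Theory and applications to censored demand. *INFORMS Journal on Computing* 26. doi:10.1287/ijoc.2013.0553.

Kakade, S. and J. Langford (2002). Approximately optimal approximate reinforcement learning. *Proceedings of ICML 2002*.

Karimi, H., J. Nutini and M. Schmidt (2016). Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *Proceedings of ECML PKDD 2016*.

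Kunnumkal, S. and H. Topaloglu (2008). Using stochastic approximation methods to compute optimal base-stock levels in inventory control problems. *Operations Research* 56, 646–664.

van de Ven, P. M., N. Hegde, L. Massoulié and T. Salonidis (2013). Optimal control of end-user energy storage. *IEEE Transactions on Smart Grid* 4. arXiv:1203.1891.
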